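# On the Critical Points of the Continuous $k$-Medians Problem for a Convex Region in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $k$ facilities for customers distributed uniformly over a convex body in the plane. The cost is the $r$th power of the Euclidean distance, with $r\ge1$. We prove that every critical point of Morse index at most $(1-\delta)k$ is within a constant factor of the global optimum. The factor depends only on $\delta>0$ and $r$, and not on $k$ or on the body. In particular, this holds for every local minimum. The threshold is sharp: the square has critical points of index at most $k-1$ whose ratio to the optimum is unbounded. The main tool is an explicit inequality that bounds the cost of an arbitrary critical point by the shapes of its cells. For a convex polygon and $r\in\{1,2\}$, we deduce that the damped Voronoi heuristic converges to a constant-factor approximation from almost every start, for all but countably many damping factors.

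## 1. Introduction

The Fermat-Weber problem for one facility is convex, so a local method solves it. With several facilities, convexity is lost. Since the work of Cooper [6] and Lloyd [16], the usual practice has been to use a local method anyway: assign each customer to the nearest facility, move each facility to the best location for its own customers, and repeat.

In 2005, Fekete, Mitchell, and Beurer [8] studied customers who fill a polygonal region, using the $L_1$ distance. For a convex polygon and the Euclidean distance, Carlsson, Jia, and Li [4] constructed solutions within a factor $2.74$ of the optimum, and Mohammadi, Devulapalli, and Behroozi [19] lowered the factor to $2.002$. In 2014, Zhang and Carlsson [24] considered closed forms for the one-facility objective on a convex polygon. They closed by proposing the alternating method as a heuristic for $k$ facilities. This leaves the question of how good the resulting solutions are.

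On a line, a log-concave density has only one locally optimal solution [12]. For finite sets of customers, the alternating method can stop at arbitrarily bad solutions [11]. Local search does have guarantees if facilities may be exchanged for distant ones [5], but the alternating method makes no such moves. For continuous demand and squared distances, Emelianenko, Ju, and Rand [7] showed that the iterates do not degenerate, and Portales, Cazelles, and Pauwels [21] proved convergence to a critical point for subanalytic densities. Neither result bounds the cost of the limit. Mérigot, Santambrogio, and Sarrazin [18] obtained cost bounds from well-separated starting points in a different model, where all cells have equal mass. They also point out that critical points can be arbitrarily bad, even in a square.

In this paper, we show that every bad critical point is highly unstable. Let $\Omega\subset\mathbf R^2$ be a convex body, let $r\ge1$, and put
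$$E(X)=\int_\Omega\min_i\|x-p_i\|^r\,dx,\qquad X=(p_1,\dots,p_k),\qquad E_k^*=\min_X E(X).$$
The cases $r=1$ and $r=2$ are the $k$-medians and $k$-means problems. By a *critical point* we mean a zero of $\nabla E$ at which the $p_i$ are distinct interior points of $\Omega$. Its *index* $\nu$ is the number of negative eigenvalues of the $2k\times2k$ Hessian. Our main result, Theorem 2, is that every critical point with $\nu<k$ satisfies
$$E(X)\le C\Big(\frac{k}{k-\nu}\Big)^{\gamma}E_k^*,$$
where $C$ and $\gamma$ depend only on $r$. Thus a critical point with a large approximation ratio has at least about $k$ independent directions of negative curvature, which is half the dimension. The fraction one half cannot be increased. The region may be arbitrarily thin and may have any number of corners.

The proof uses a reciprocal figure in the sense of Maxwell (see [3]) and the areas of erosions of convex sets, which were studied by Matheron [17]. The way we combine them is modeled on Astala's area distortion theorem for quasiconformal maps [2] and the associated Burkholder functional. No quasiconformal theory is needed in the proofs.

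We proceed as follows. Section 2 records the derivatives of $E$. Section 3 proves an inequality for one convex body, and Section 4 uses it to bound the cost of any critical point. Section 5 treats the narrow parts of $\Omega$. Section 6 proves the main theorem and its sharpness. Section 7 returns to the heuristic of [24].

## 2. Computing the Derivatives of the Objective Function

We write $|V|$ for the area of $V$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$.

Let $U$ be the set of $k$-tuples of distinct interior points of $\Omega$. For $X\in U$, let $V_i\subset\Omega$ be the closed Voronoi cell of $p_i$. We call $F_{ij}=V_i\cap V_j$ a *face* if it has positive length. Put
$$u(x)=\min_i\|x-p_i\|,\qquad f=u^r,\qquad H=\big(E(X)/|\Omega|\big)^{1/r},$$
$$h_i=\operatorname{dist}(p_i,\partial V_i),\qquad R_i=\max_{x\in V_i}\|x-p_i\|.$$

The function $Q_i(z)=\int_{V_i}\|x-z\|^r dx$ has a positive definite Hessian. Its minimizer $T_i(X)$ is interior to $V_i$, because at any other point a separating line shows that $\nabla Q_i\neq0$. We have $\nabla_{p_i}E=\nabla Q_i(p_i)$. Hence $X$ is critical exactly when $T(X)=X$, that is, when for every $i$
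$$\int_{V_i}\nabla f\,dx=0,\qquad\text{or equivalently}\qquad\oint_{\partial V_i}f\,dx=0.\tag{1}$$
In contour integrals, $dx$ is the vector line element. The second form of (1) appears in [20].

Give each $p_i$ a velocity $v_i$. The face $F_{ij}$ then moves out of $V_i$ with normal velocity
$$\frac{(x-p_i)\cdot v_i-(x-p_j)\cdot v_j}{\|p_i-p_j\|}.$$
The bisectors belonging to $p_i$ are distinct lines that meet the interior of $\Omega$, so integrals over the faces depend continuously on $X$. It follows that $\nabla Q_i(z)$ is $C^1$ in $(X,z)$ for $z$ interior to $V_i$. Therefore $T$ is $C^1$ and $E$ is $C^2$ on $U$. With $B_i=\nabla^2Q_i(p_i)$, we obtain the standard formula (compare [9, 15])
$$\nabla^2E(v,v)=\sum_i v_i\cdot B_iv_i-\sum_{i<j}\int_{F_{ij}}\frac{r\,u^{r-2}}{\|p_i-p_j\|}\Big((x-p_i)\cdot v_i-(x-p_j)\cdot v_j\Big)^2ds.\tag{2}$$
Among sets of given area, a disk centered at $p_i$ maximizes the integral of $\|x-p_i\|^{-1}$. Hence
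$$\|B_i\|\le r^2\int_{V_i}u^{r-2}\le C R_i^{r-1}|V_i|^{1/2}.\tag{3}$$

A local minimum of $E$ on $\Omega^k$ has distinct facilities, since moving a duplicate lowers the cost. Each of its facilities also minimizes $Q_i$. It is therefore a critical point of index $0$.

**Lemma 1.** *Let $X$ be critical and $0<\varepsilon\le1$. If $|V_i|\ge\varepsilon R_i^2$, then $h_i\ge c\,\varepsilon^{r+1}R_i$.*

*Proof.* Normalize so that $p_i=0$ and $R_i=1$. Choose a unit vector $n$ with $x\cdot n\le h_i$ on $V_i$. By (1),
$$\int_{V_i}\|x\|^{r-2}(h_i-x\cdot n)\,dx=h_i\int_{V_i}\|x\|^{r-2}dx\le2\pi h_i.$$
The parts of $V_i$ where $h_i-x\cdot n\le\varepsilon/8$ and where $\|x\|\le\varepsilon/4$ each have area at most $\varepsilon/4$. The rest has area at least $\varepsilon/2$, and there the integrand is at least $(\varepsilon/4)^{r-1}\varepsilon/8$. ∎

## 3. An Inequality for a Single Convex Body

In this section, $V$ is any planar convex body, and $f$ is any positive continuous function near $\partial V$ with $\oint_{\partial V}f\,dx=0$. Define $g:\partial V\to\mathbf R^2$, up to a translation, by $dg=f\,dx$. The closed curve $g$ has the same tangent directions as $\partial V$. It therefore bounds a convex body $W$, whose outer normals at $g(x)$ are those of $V$ at $x$.

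For $t\ge0$, the curve $z_t(x)=g(x)-tx$ has signed area
$$A(t)=\frac12\oint\det[z_t,dz_t]=|W|-2\lambda|V|t+|V|t^2,\qquad\lambda=\frac1{2|V|}\oint f\;x\cdot n\,ds,$$
where $n$ is the outer normal. We compare it with the area of the erosion
$$W\ominus tV=\{y:\ y+tV\subset W\}.$$
Let $\rho$ be the largest $t$ for which this set is nonempty. Put $q=2/r$, and define
$$D(t)=A(t)-|W\ominus tV|,\qquad\Phi(V)=\frac{q(q+1)(q+2)}2\int_0^\infty D(t)\,t^{-q-3}\,dt.$$
For $t<\min_{\partial V}f$, the curve $z_t$ is convex and bounds $W\ominus tV$, so $D(t)=0$. Also $D(t)=O(t^2)$ at infinity, so the integral converges. Finally, for distinct $x,x'\in\partial V$, let
$$\tau(x,x')=\frac{(g(x')-g(x))\cdot(x'-x)}{\|x'-x\|^2}.$$

**Lemma 2.** *(a) We have $\rho\le\lambda$ and*
$$\Phi(V)\le|V|\rho^{-q-1}\big((q+1)\rho-q\lambda\big)\le|V|\lambda^{-q}.$$
*(b) Suppose that $0<\kappa\le\min_{\partial V}f$, and that all distinct $x,x'\in\partial V$ satisfy*
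$$\frac{f(x)+f(x')}2\le(1+r)\,\tau(x,x')-r\kappa.\tag{4}$$
*Then $\Phi(V)\ge\kappa|V|\rho^{-q-1}$.*

*Proof.* We first treat a discrete version, in which $V$ is a polygon without parallel edges and $f$ is a constant $f_e>0$ on each edge $e$. In this version, (4) is assumed for both values of $f$ at a vertex.

*Step 1: the area of the erosion.* Let $n_e$ be the outer normal of $e$. Let $d_e$ and $d_e'$ be the values of the support functions of $V$ and $W$ at $n_e$. Then
$$W_t:=W\ominus tV=\{y:\ y\cdot n_e\le d_e'-td_e\ \text{ for all }e\}.$$
Let $I_e(t)$ be the part of $W_t$ where the constraint for $e$ is tight. Call $e$ *alive* at time $t$ if $I_e(t)$ has positive length. For $t<t'$ we have
$$W_{t'}+(t'-t)V\subset W_t.\tag{5}$$
So an edge alive at time $t'$ is alive at all earlier times, and the set of alive edges changes only finitely often. Since no edges are parallel, the lengths of the $I_e(t)$ are continuous in $t$, and $W_\rho$ is a single point.

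For $t<\rho$, let $V^t\supset V$ be the polygon defined by $x\cdot n_e\le d_e$ for the alive edges only. Put $a(t)=|V^t|$ for $t<\rho$, and $a(t)=0$ afterwards. Between changes, each vertex of $W_t$ has velocity $-b$, where $b$ is the corresponding vertex of $V^t$. Hence
$$\frac{d}{dt}|W_t|=-\sum_ed_e\operatorname{length}I_e(t),\qquad\frac{d^2}{dt^2}|W_t|=2a(t).$$
The first derivative is continuous. It equals $-2\lambda|V|$ at $t=0$ and vanishes at $t=\rho$. Thus $\int_0^\rho a\,dt=\lambda|V|$, and two integrations by parts give
$$\Phi(V)=q\int_0^\infty\big(|V|-a(t)\big)t^{-q-1}dt.\tag{6}$$
Since $a\ge|V|$ on $[0,\rho)$, we get $\lambda\ge\rho$ and
$$\Phi(V)\le|V|\rho^{-q}-q\rho^{-q-1}|V|(\lambda-\rho).$$
This is at most $|V|\lambda^{-q}$ by the convexity of $t^{-q}$, which proves (a).

*Step 2: an inscribed polygon.* Let $e$ be alive at time $t$. Then $I_e(t)+te\subset g(e)$. It follows that $t<f_e$ and $I_e(t)\subset z_t(e)$. Let $J_e(t)\subset e$ be the segment that $z_t$ maps onto $I_e(t)$. Since $z_t(x)=z_{t'}(x)+(t'-t)x$, inclusion (5) shows that these segments shrink as $t$ increases.

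Let $l(t)$ be the area of the convex hull of the $J_e(t)$ over the alive edges, with $l(t)=0$ for $t\ge\rho$. Then $S(t)=|V|-l(t)$ is nondecreasing. The measure $dS$ has mass $|V|$ and is supported in $[\min f,\rho]$.

The convex hull is obtained from $V^t$ by cutting off a possibly degenerate triangle at each vertex $b$. Suppose that $b$ lies between the alive edges $e$ and $e'$. The other two vertices of the triangle are points $x\in e$ and $x'\in e'$, both of which $z_t$ maps to the corresponding vertex of $W_t$. Differentiating this relation between changes gives
$$\dot x=\frac{x-b}{f_e-t},\qquad\dot x'=\frac{x'-b}{f_{e'}-t}.$$
The area $\alpha$ of the triangle therefore satisfies
$$\dot\alpha=\alpha\Big(\frac1{f_e-t}+\frac1{f_{e'}-t}\Big)\ge\frac{4\alpha}{f_e+f_{e'}-2t}.$$
If $\alpha>0$, then $x\ne x'$ and $\tau(x,x')=t$, so (4) gives $f_e+f_{e'}-2t\le2r(t-\kappa)$. If $\alpha=0$, then $\dot\alpha=0$. In both cases $q\alpha\le(t-\kappa)\dot\alpha$.

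Summing over the vertices, we get $q(a-l)\le(t-\kappa)S'$ between changes. The jumps of $S$ are nonnegative and occur at times $t\ge\kappa$. Hence (6) yields
$$\Phi(V)=\int t^{-q}dS-q\int_0^\infty(a-l)\,t^{-q-1}dt\ \ge\ \kappa\int t^{-q-1}dS\ \ge\ \kappa|V|\rho^{-q-1}.$$

*Step 3: approximation.* Now let $V$ and $f$ be general. Choose convex polygons $V^{(n)}\to V$ without parallel edges, whose edge lengths tend to zero. Parametrize all boundaries by the polar angle about an interior point of $V$. These parametrizations are uniformly bi-Lipschitz and converge uniformly.

On an edge $e$ with unit tangent $\mathbf t_e$, let $f_e$ be the mean of $f$ plus $b_n\cdot\mathbf t_e$. Here the vector $b_n$ is chosen so that $\sum_e f_e\operatorname{length}(e)\,\mathbf t_e=0$. The matrices $\sum_e\operatorname{length}(e)\,\mathbf t_e\mathbf t_e^{\mathsf T}$ are uniformly positive definite, and $\oint_{\partial V^{(n)}}f\,dx\to0$. So $b_n\to0$.

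Consequently the edge values converge uniformly to $f$, and the curves $g^{(n)}$, suitably translated, converge uniformly to $g$. The quantities $\lambda$, $\rho$ and $D(t)$ converge, and so does $\Phi$, by dominated convergence. This gives (a).

The functions $\tau^{(n)}$ also converge uniformly. For pairs of parameters with distinct limits, this is clear. For pairs with a common limit $x$, both $\tau^{(n)}$ and $\tau$ tend to $f(x)$, because short arcs have length at most a fixed multiple of their chords. So for any $\kappa'<\kappa$, the hypotheses of (b) hold for $V^{(n)}$ with $\kappa'$ when $n$ is large. Letting $n\to\infty$ and then $\kappa'\to\kappa$ gives (b). ∎

## 4. Bounding the Cost of a Critical Point by the Shapes of Its Cells

In Sections 4 to 6, $X$ is a critical point and $f=u^r$. By (1), Section 3 applies to each cell, and also to $\Omega$.

**Lemma 3.** *Every cell satisfies $\Phi(V_i)\ge\pi(h_i/R_i)^{r+3}$.*

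*Proof.* Drop the index and put the facility at the origin. We verify (4) with $\kappa=h^{r+1}/R$, which is at most $h^r=\min_{\partial V}f$.

Choose orthonormal coordinates $(s,\eta)$ such that $x=(s_1,d)$ and $x'=(s_2,d)$, with $s_1<s_2$ and $d\ge0$. Green's formula on the cap $V\cap\{\eta\ge d\}$ gives
$$(s_2-s_1)\,\tau(x,x')=\int_{s_1}^{s_2}f(s,d)\,ds+\int_{V\cap\{\eta\ge d\}}\partial_\eta f.$$
The last integrand is nonnegative. We keep only its integral over the part of the cap inside the disk of radius $h$ about the origin. This shows that $\tau(x,x')$ is at least the mean over $[s_1,s_2]$ of
$$F(s)=\max\{s^2+d^2,\,h^2\}^{r/2}.$$

We have $(1+r)F=(sF)'+rG$, where $G=h^r$ inside the disk and $G=d^2(s^2+d^2)^{r/2-1}$ outside. Since $(s_1+s_2)\big(f(x')-f(x)\big)\ge0$, the mean of $(sF)'$ is
$$\frac{s_2f(x')-s_1f(x)}{s_2-s_1}\ge\frac{f(x)+f(x')}2.$$
It remains to show that the mean of $G$ is at least $\kappa$.

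Outside the disk, $G\ge d^2h^{r-1}/R$. This settles the case $d\ge h$. If $d<h$, put $s_0=\sqrt{h^2-d^2}$. Then $s_1\le-s_0$ and $s_2\ge s_0$, and
$$\int_0^{s_2}(G-\kappa)\,ds\ge\frac{h^{r-1}}R\Big(s_0hR+(s_2-s_0)d^2-s_2h^2\Big)=\frac{h^{r-1}s_0}R\big(hR-d^2-s_0s_2\big).$$
This is nonnegative by the Cauchy–Schwarz inequality for $(s_0,d)$ and $(s_2,d)$. The interval $[s_1,0]$ is treated in the same way, so (4) holds.

Finally, $\rho\le\lambda\le R^r$ and $|V|\ge\pi h^2$. Lemma 2(b) gives $\Phi(V)\ge(h^{r+1}/R)\,\pi h^2R^{-r-2}$. ∎

**Lemma 4.** *It holds that $\sum_i\Phi(V_i)\le\Phi(\Omega)$.*

*Proof.* The cell boundaries form a connected plane graph, whose cycles are generated by the $\partial V_i$. By (1), there is a single function $g$ on this graph with $dg=f\,dx$. Let $W_i$ and $W$ be the bodies bounded by $g(\partial V_i)$ and $g(\partial\Omega)$. In the sum of the signed areas the faces cancel, so $\sum_iA_i(t)=A(t)$. It therefore suffices to prove that
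$$W\ominus t\Omega\subset\bigcup_i\,(W_i\ominus tV_i)\qquad(t\ge0).\tag{7}$$

Along $F_{ij}$, the vector $dg$ is orthogonal to $p_j-p_i$. So the forms $p_i\cdot dg$ on the $\partial V_i$ agree on common faces, and each integrates to zero around its cell. They have a common primitive, which equals $p_i\cdot g-\varphi_i$ on $\partial V_i$ for some constant $\varphi_i$. For $x\in F_{ij}$, we thus have
$$g(x)\cdot(p_j-p_i)=\varphi_j-\varphi_i,\qquad x\cdot(p_j-p_i)=\tfrac12\big(\|p_j\|^2-\|p_i\|^2\big).$$

Given $y\in W\ominus t\Omega$, choose $i$ to maximize $y\cdot p_i+\frac t2\|p_i\|^2-\varphi_i$. We claim that
$$\big(y+tx-g(x)\big)\cdot n(x)\le0$$
for almost every $x\in\partial V_i$, where $n(x)$ is the outer normal of $V_i$. On a face, this follows from the two identities and the choice of $i$. On $\partial\Omega$, it holds because $y+tx\in W$ and $n(x)$ is an outer normal of $W$ at $g(x)$.

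Every $x'\in V_i$ has $x'\cdot n(x)\le x\cdot n(x)$. Hence $y+tx'$ lies in the supporting half-planes of $W_i$ at almost all of its boundary points, and so it lies in $W_i$. This proves (7). ∎

**Theorem 1.** *Let $\Omega$ be a planar convex body, let $r\ge1$, and let $X$ be any critical point of $E$. Put $k_{\rm eff}=\sum_i(h_i/R_i)^{r+3}$. Then*
$$E(X)\le\frac{2|\Omega|}{r+2}\Big(\frac{|\Omega|}{\pi k_{\rm eff}}\Big)^{r/2}.\tag{8}$$

*Proof.* By (1), $\int_{V_i}x\cdot\nabla f=\int_{V_i}(x-p_i)\cdot\nabla f=r\int_{V_i}f$. The divergence theorem then shows that the number $\lambda$ belonging to $\Omega$ is $\frac{r+2}2H^r$. Lemmas 3, 4 and 2(a) give
$$\pi k_{\rm eff}\le\Phi(\Omega)\le|\Omega|\lambda^{-2/r},$$
which is (8). ∎

With $k$ in place of $k_{\rm eff}$, the right side of (8) is the classical lower bound for $E_k^*$, obtained by replacing the cells with equal disks. Equality holds in (8) for one facility in a disk. For $r=1$, the theorem shows that a critical point with $R_i\le Kh_i$ for all $i$ is a $K^2$-approximation.

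We will need one more consequence. Since $\Phi(\Omega)>0$, Lemma 2(a) shows that the number $\rho$ belonging to $\Omega$ satisfies
$$\rho\ge\frac{q\lambda}{q+1}=H^r.\tag{9}$$

## 5. Estimating the Length Scale in the Narrow Parts of the Region

Theorem 1 says little about long thin cells. If $\Omega$ is thin, such cells occur even in optimal solutions, so we need a second estimate.

Let $w_0$ be the minimum width of $\Omega$, and rotate so that $\Omega$ lies in a horizontal strip of height $w_0$. The set $\Omega-\Omega$ contains the disk of radius $w_0$, so $\Omega$ contains a segment of length $w_0$ in every direction. Translate so that the vertical one has abscissa $0$.

Let the vertical chord of $\Omega$ at abscissa $s$ have endpoints $(s,y_\pm(s))$ and length $w(s)=y_+(s)-y_-(s)$. The function $w$ is concave. For $s\le0$, the function $y_+$ is nondecreasing and $y_-$ is nonincreasing. Define
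$$P(s)=g_2(s,y_+(s))-g_2(s,y_-(s)),\qquad\ell(s)=\big(P(s)/w(s)\big)^{1/r},$$
where $g_2$ is the second coordinate of $g$. The number $\ell(s)$ measures the length of the cells near the chord. Let
$$N=\{s:\ w(s)>0,\ \ell(s)\ge2^rw(s)\}.$$

**Lemma 5.** *(a) The minimum of $u$ on the chord at $s$ is at most $\ell(s)$. Moreover, $\ell(s)^r\le2\sum R_j^r$, where the sum is over the cells that meet the chord.*

*(b) It holds that $\int_Nds/\ell(s)\le2\operatorname{diam}(\Omega)/H$.*

*Proof.* By reflection, it suffices to consider $s\le0$.

(a) Green's formula gives
$$P(s)=\int_{y_-(s)}^{y_+(s)}f(s,\eta)\,d\eta+\sum_jP_j,\qquad P_j=-\int_{V_j\cap\{x_1<s\}}\partial_1f=\int_{V_j\cap\{x_1>s\}}\partial_1f,$$
where the last equality is (1). On $V_j$, the derivative $\partial_1f$ has the sign of the first coordinate of $x-p_j$. So one of the two expressions shows that $P_j\ge0$, and this gives the first claim.

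If $V_j$ misses the chord, then $P_j=0$. Otherwise, note that the heights of the points of $\Omega\cap\{x_1<s\}$ lie in $[y_-(s),y_+(s)]$. Integrating along horizontal lines gives $P_j\le R_j^rw(s)$. Since $f\le\sum R_j^r$ on the chord, the second claim follows.

(b) The function $u$ is $1$-Lipschitz, so $u\le\ell+w$ on the chord. From $dg=f\,dx$ and the monotonicity of $y_\pm$, we obtain
$$(\ell^rw)'=P'\le(\ell+w)^rw'$$
almost everywhere. Wherever $\ell\ge w$, this implies
$$\ell'\le(1+w/\ell)^{r-1}w'\le2^{r-1}w'.$$
Hence the positive part of $\ell-2^{r-1}w$ is nonincreasing for $s\le0$.

Let $-L$ be the smallest abscissa in $\Omega$. If $s\in N$ and $s\le0$, it follows that $\ell\ge\ell(s)/2$ on $(-L,s)$. Thus
$$\int_{-L}^s\frac{ds'}{\ell(s')}\le\frac{2(s+L)}{\ell(s)}.\tag{10}$$
The number $P(0)$ is the vertical width of $W$, and $W$ contains a translate of $\rho\Omega$. So $\ell(0)\ge H$ by (9).

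If $0\in N$, then (10) with $s=0$ gives the bound $2L/H$. If $0\notin N$, then $2^rw_0>H$. For every negative $s\in N$, concavity now gives
$$\frac{2(s+L)}{\ell(s)}\le\frac{2(s+L)}{2^rw(s)}\le\frac{2L}{2^rw_0}\le\frac{2L}H.$$
Adding the bounds for the two sides of $0$ proves (b). ∎

## 6. Finding Directions of Negative Curvature

Fix an integer $m\ge1$, and put
$$\Lambda=1000m,\qquad\beta=\Lambda^{-r/2}/10,\qquad\varepsilon=c_0m^{-4-r}.$$
The small constant $c_0$ depends only on $r$ and is chosen in the proof of Lemma 6. We single out two kinds of cells.

Call $V_i$ *round* if $|V_i|\ge\varepsilon R_i^2$. By Lemma 1 and Theorem 1,
$$\#\{\text{round cells}\}\le C\varepsilon^{-(r+1)(r+3)}\,\frac{|\Omega|}{H^2}.\tag{11}$$

Let $S_i$ be the set of $s\in N$ for which the vertical chord meets $V_i$ and meets at most $m$ cells, all of which have $R_j\le\Lambda R_i$. Call $V_i$ *confined* if $S_i$ has measure at least $R_i/10$. By Lemma 5(a), $\ell\le2m\Lambda R_i$ on $S_i$. So a confined cell has $\int_{S_i}ds/\ell\ge1/(20m\Lambda)$. Each $s$ lies in at most $m$ of the sets $S_i$, and Lemma 5(b) gives
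$$\#\{\text{confined cells}\}\le40m^2\Lambda\,\frac{\operatorname{diam}\Omega}H.\tag{12}$$

For each $i$, let $e_i$ be a unit vector with $p_i+R_ie_i\in V_i$.

**Lemma 6.** *Let $I$ index at most $m$ cells, none of which is round or confined. Then $\nabla^2E$ is negative definite on the space of all $v$ with $v_j\in\mathbf Re_j$ for $j\in I$ and $v_j=0$ otherwise.*

*Proof.* Let $v\ne0$ lie in this space, and choose $i$ to maximize $R_i^r\|v_i\|^2$. After rescaling the plane and $v$, we may assume that $R_i=1$ and $v_i=e_i$. Then $\|v_j\|\le R_j^{-r/2}$ for all $j$. By (3), the first sum in (2) is at most $Cm\sqrt\varepsilon$. We will show that the second sum is at least $c/m$.

Define $\zeta(x)=(x-p_j)\cdot v_j$ in the interior of $V_j$. The second sum in (2) is a weighted integral of the squared jumps of $\zeta$. On the segment
$$\Sigma=\{p_i+te_i:\ 1/2\le t<1\}$$
we have $\zeta=u\in[1/2,1]$. Call $V_j$ *active* if $j\in I$ and $R_j\le\Lambda$, and *passive* otherwise. On passive cells, $|\zeta|\le\Lambda^{-1/2}u$.

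One of the two coordinate projections of $\Sigma$ has length at least $1/3$. So either the vertical or the horizontal lines through $\Sigma$ form a family of measure at least $1/3$, where lines are measured by their intercepts. From this family, discard the finitely many lines that support a cell or contain an endpoint of a face. Then discard three more sets of lines.

1. Discard the lines that meet a cell $V_j$ with $j\in I$ and $R_j<1/\Lambda$. They have measure at most $2m/\Lambda=1/500$.

2. Discard the lines that meet the active cells in total length more than $\beta$. The active cells have total area at most $m\varepsilon\Lambda^2$. So these lines have measure at most $m\varepsilon\Lambda^2/\beta$, which is at most $1/100$ if $c_0$ is small.

3. Discard the remaining lines that meet no passive cell. Each of them cuts $\Omega$ in a chord of length at most $\beta$.

The third set has measure at most $1/10$. Suppose first that the lines are horizontal. The length of the horizontal chord is a concave function on an interval of length $w_0$, with maximum at least $w_0$. So the heights at which it is at most $\beta$ have measure at most $\beta$. Suppose next that the lines are vertical. Lemma 5(a) gives $\ell(s)\ge1/2-\beta\ge2^rw(s)$, so $s\in S_i$. The claim then follows because $V_i$ is not confined.

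The lines that are left have measure at least $1/5$. On each of them, walk from $\Sigma$ toward a passive cell, and stop on first entering one. The walk has length at most $\beta$ and crosses at most $m$ faces. Along it, $1/4\le u\le2$.

At the start of the walk $\zeta\ge1/2$, and at the end $|\zeta|\le2\Lambda^{-1/2}<1/10$. Inside the cells traversed, $\|\nabla\zeta\|\le\Lambda^{r/2}$, so the continuous variation of $\zeta$ is at most $1/10$. The absolute values of the jumps therefore sum to at least $3/10$, and their squares sum to at least $1/(12m)$.

On a face $F_{jj'}$ we have $\|p_j-p_{j'}\|\le2u$. So at each crossing, the weight in (2) is at least $u^{r-3}/2\ge c$. Integrating over the lines, and using that projection does not increase length, we find that the second sum in (2) is at least $c/m$. Hence
$$\nabla^2E(v,v)\le Cm\sqrt\varepsilon-c/m,$$
which is negative if $c_0$ is small. ∎

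We also use a theorem of Lipton and Tarjan [14]. There is an absolute constant $C_0$ such that, for every planar graph on $k$ vertices and every $m\ge1$, one can delete at most $C_0k/\sqrt m$ vertices so that each remaining component has at most $m$ vertices.

**Theorem 2.** *For each $r\ge1$ there are constants $C$ and $\gamma$ with the following property. For every planar convex body $\Omega$ and every $k$, each critical point $X$ of index $\nu<k$ satisfies*
$$E(X)\le C\Big(\frac k{k-\nu}\Big)^\gamma E_k^*.$$
*In particular, $E(X)\le CE_k^*$ for every local minimum of $E$ on $\Omega^k$.*

*Proof.* Put $\delta=(k-\nu)/k$ and $m=\lceil(2C_0/\delta)^2\rceil$. Join two cells if they share a face. This graph is planar, so deleting at most $\delta k/2$ cells leaves components of size at most $m$. Delete also all cells that are round or confined, and let $k_0$ be their number.

Lemma 6 applies to each remaining component. No face joins two components, so (2) has no cross terms between them. Therefore
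$$\nu\ge k-\delta k/2-k_0,$$
that is, $k_0\ge\delta k/2$. By (11) and (12), there is $\gamma_0=\gamma_0(r)>0$ such that
$$k\le C\delta^{-\gamma_0}\Big(\frac{|\Omega|}{H^2}+\frac{\operatorname{diam}\Omega}H\Big).$$
It follows that
$$H\le C\delta^{-\gamma_0}t_0,\qquad t_0=\max\Big\{\sqrt{\frac{|\Omega|}{2\pi k}},\ \frac{\operatorname{diam}\Omega}{8k}\Big\}.$$

Any $k$ disks of radius $t_0$ cover a part of $\Omega$ of area at most $\min\{k\pi t_0^2,\,2kt_0w_0\}$. This is at most $|\Omega|/2$, because $|\Omega|\ge w_0\operatorname{diam}(\Omega)/2$. Hence $E_k^*\ge|\Omega|t_0^r/2$. Since $E(X)=|\Omega|H^r$, the theorem follows with $\gamma=r\gamma_0$. ∎

The threshold $k$ for the index is sharp, as the collinear configuration from [18] shows.

**Proposition 1.** *In the unit square, the points $p_i=\big(\frac{2i-1}{2k},\frac12\big)$ form a critical point $X$ of index at most $k-1$, and $E(X)\ge c\,k^{r/2}E_k^*$.*

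*Proof.* Each facility is the center of its rectangular cell, so $X$ is critical. We have $E(X)\ge c$, while a square grid gives $E_k^*\le Ck^{-r/2}$.

Consider the $(k+1)$-dimensional linear space of configurations that lie on a common horizontal line, of height $\eta_0$ say. Their cost is
$$\int_0^1\!\!\int_0^1\big(d(s)^2+(\eta-\eta_0)^2\big)^{r/2}d\eta\,ds,$$
where $d(s)$ is the distance from $s$ to the nearest abscissa of a facility. By convexity and symmetry, the best height is $\eta_0=1/2$. The set $\{s\in[0,1]:d(s)\le t\}$ has measure at most $\min\{1,2kt\}$, with equality for $X$. So $X$ minimizes $E$ on this space, and the Hessian is nonnegative on it. The index is therefore at most $2k-(k+1)$. ∎

## 7. The Convergence of the Damped Voronoi Procedure

The heuristic proposed in [24] is the iteration $X^{n+1}=T(X^n)$. We consider the damped version
$$X^{n+1}=T^\theta(X^n):=(1-\theta)X^n+\theta\,T(X^n),\qquad0<\theta<1.$$
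Each new facility is interior to its old cell, so $T^\theta$ maps $U$ into $U$.

**Theorem 3.** *Let $\Omega$ be a convex polygon, let $r\in\{1,2\}$, and let $k\ge1$. For all but countably many $\theta\in(0,1)$, the iterates from almost every $X^0\in U$ converge to a critical point $X^*$ of index $0$. In particular, $E(X^*)\le CE_k^*$ with an absolute constant $C$.*

*Proof.* The three steps adapt arguments from [7], [21] and [10], respectively.

*Step 1: the iterates do not degenerate.* Let $Q_i$ belong to the cells of $X^n$. By convexity,
$$E(X^n)-E(X^{n+1})\ge\theta\sum_i\big(Q_i(p_i^n)-\min Q_i\big).\tag{13}$$
Hence the right side tends to zero. Let $Y=(y_i)$ be any limit point of the iterates. Pass to a subsequence along which $X^n\to Y$, $X^{n+1}\to Z=(z_i)$, and the cells of $X^n$ converge to compact convex sets $K_i$. Then
$$E(Z)=E(Y)=\sum_i\int_{K_i}\|x-y_i\|^rdx.$$

If $|K_i|>0$, then (13) shows that $y_i$ is the best location for $K_i$. So $z_i=y_i$, and this point is interior to $K_i$. Suppose that some $K_j$ has area zero. Then $z_j\in K_j$ lies in the interior of no $K_i$, so it differs from every $y_i$ with $|K_i|>0$. It serves the customers near it strictly better, which gives $E(Z)<E(Y)$, a contradiction.

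Thus every limit point is a critical point in $U$, and the iterates stay in a compact subset of $U$.

*Step 2: the iterates converge.* On this compact set, all cells contain disks of a fixed radius. So the Hessians of the $Q_i$ are bounded above and below on $\Omega$. With (13), this gives
$$E(X^n)-E(X^{n+1})\ge c'\|X^{n+1}-X^n\|^2,\qquad\|\nabla E(X^n)\|\le C'\|X^{n+1}-X^n\|,$$
where $c',C'>0$ do not depend on $n$. A sequence in a compact subset of $U$ that satisfies these inequalities converges, provided that $E$ is $C^1$ and definable in an o-minimal structure ([13, Theorem 1] and [1, Theorem 3.4]).

To check definability, cut each cell into triangles with apex $p_i$. A triangle with base $e$ and height $d$ contributes $\frac d{r+2}\int_e\|x-p_i\|^rds$. The vertices are semialgebraic functions of $X$. The edge integral is semialgebraic for $r=2$, and for $r=1$ it is an expression in square roots and logarithms [24, Section 2]. So $E$ is definable in the real exponential field, which is o-minimal [23].

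*Step 3: the limit almost always has index $0$.* Let $B$ be the block diagonal matrix formed by the $B_i$. At a critical point, implicit differentiation gives
$$DT^\theta=\mathrm{Id}-\theta B^{-1}\nabla^2E.$$
By (2), $B-\nabla^2E$ is positive semidefinite. So the eigenvalues of $DT^\theta$ are real and at least $1-\theta$, and $T^\theta$ is a local diffeomorphism there.

If the index is positive, one eigenvalue exceeds $1$. By the center-stable manifold theorem [22, Theorem III.7], the critical point then has an open neighborhood such that all points whose forward orbits stay in it lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the critical points of positive index. So there is a null set that is met by every orbit converging to one of these points.

For fixed $X$, the determinant of $DT^\theta(X)$ is a nonzero polynomial in $\theta$ of degree at most $2k$. Each $X$ therefore lies in at most $2k$ of the sets $\{\det DT^\theta=0\}$. Since $U$ has finite measure, all but countably many of these sets are null. For such $\theta$, the inverse function theorem shows that preimages of null sets under $T^\theta$ are null. Hence almost every orbit avoids the null set above, and Theorem 2 applies to its limit with $\nu=0$. ∎

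## 8. Discussions

For uniform demand on a convex region of the plane, the nonconvexity of the $k$-medians problem costs only a constant factor at any local minimum. Theorem 2 also describes the bad critical points: one whose cost is $K$ times the optimum has index at least $\big(1-(C/K)^{1/\gamma}\big)k$. Theorem 1 needs no information about the Hessian and has explicit constants.

The constants in Theorem 2 are large, and they do not compete with the factor $2.002$ that [19] obtains for one specially constructed solution. Proposition 1 shows that $\gamma\ge r/2$ is necessary, but we have not determined the best exponent. Theorem 3 does not cover the undamped value $\theta=1$, where the Jacobian of $T$ can be singular on an open set, and it does not bound the number of iterations. Finally, the reciprocal figure $g$ exists because the density is uniform and the dimension is two. Extending the index threshold to log-concave densities or to convex polytopes would require a substitute for Lemma 4.
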